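\documentclass[draftcls,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Localizing Convexly Triangulated Networks with Unknown Sensor Offsets: A Sharp Threshold for Power-Law Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DILAND algorithm of Khan, Kar, and Moura localizes a network in $\R^m$ in which each sensor lies in the convex hull of $m+1$ neighbors, provided the distance estimates are consistent. We determine how far consistency can be relaxed by sensor offsets. Suppose that the anchors are calibrated and that the averaged reading between nodes $a$ and $b$ converges to $d_{ab}^\gamma/\gamma+\mu_a+\mu_b$, with $\ln d_{ab}$ as the first term when $\gamma=0$. The exponent $\gamma$ is known, and the sensor offsets $\mu_a$ are unknown and arbitrary. For $0\le\gamma\le2$, which includes received signal strength and time-of-arrival, we give a distributed algorithm that converges almost surely (a.s.) to the exact locations and offsets in every such network, from every initial state. For each $\gamma$ outside $[0,2]$ and each $m\ge2$, we construct two different deployments, with arbitrarily small offsets, whose readings coincide on all pairs that DILAND measures. No algorithm using these readings can localize both.
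\end{abstract}

\section{Introduction}
In sensor localization, a few nodes, the \emph{anchors}, know their positions in $\R^m$. The remaining nodes, the \emph{sensors}, must infer theirs from measurements between neighbors. Khan, Kar, and Moura \cite{diloc} solved this problem by a linear iteration for networks in which every sensor lies in the convex hull of $m+1$ neighbors, called its triangulation set. Their algorithm DILAND \cite{diland} tolerates noisy measurements under one condition, consistency: the distance estimates must converge a.s.\ to the true distances.

Consistency requires calibrated hardware. An unknown antenna gain shifts every received signal strength (RSS) reading that involves the radio, and an unknown circuit delay does the same to time-of-arrival (TOA) readings. Averaging removes neither error. In \cite{diland}, biases are handled by assuming that they can be estimated separately. We ask whether the convex hull condition makes that assumption unnecessary, and for which kinds of measurement.

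We model the limit of the averaged reading between nodes $a$ and $b$, at distance $d_{ab}$, as
\begin{equation}\label{model}
z^*_{ab}=g(d_{ab})+\mu_a+\mu_b,\qquad
g(d)=\begin{cases}d^\gamma/\gamma,&\gamma\ne0,\\ \ln d,&\gamma=0.\end{cases}
\end{equation}
Here $\gamma$ is known, the anchors have offset zero, and each sensor has its own unknown offset. The difficulty is that a sensor cannot remove the offsets locally. Among $m+2$ points of $\R^m$ the distances satisfy only one relation, whereas the readings involve up to $m+2$ unknown offsets. The triangulation sets may also depend on one another in cycles, so calibration cannot simply proceed inward from the anchors.

Our answer, for $m\ge2$, is that \emph{the readings determine the locations in every convexly triangulated network if and only if $0\le\gamma\le2$.} Inside this range, a distributed algorithm finds the locations and the offsets, even with independent link failures and zero-mean communication noise (Theorem~\ref{upper}). It needs no bound on the offsets, no good initial guess, and no genericity of the positions. Outside the range, there are networks that even a centralized algorithm cannot localize from the same readings (Theorem~\ref{lower}). TOA has $\gamma=1$. RSS in decibels has $\gamma=0$ and thus lies exactly on the boundary.

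Section~\ref{prior} reviews earlier work. Section~\ref{main} gives the model, the algorithm, and the lower bound. Section~\ref{examples} describes the examples, and Section~\ref{conc} concludes. The two main proofs are in the appendices.

\section{Prior Work}\label{prior}
\subsection{Barycentric Localization (DILOC and DILAND)}
Let $\kappa$ be the set of anchors, $\Omega$ the finite set of sensors, and $x_a^*\in\R^m$ the position of node $a$. In \cite{diloc,diland}, the anchors span a simplex that contains the sensors. Each $l\in\Omega$ has a known set $\Theta_l$ of $m+1$ other nodes that span a simplex containing $x_l^*$. It receives messages from them and has measurements for all pairs in $\{l\}\cup\Theta_l$. The barycentric coordinates $p_{ln}$, defined by
\[
x_l^*=\sum_{n\in\Theta_l}p_{ln}x_n^*,\qquad \sum_{n\in\Theta_l}p_{ln}=1,
\]
are functions of the distances between these pairs. DILOC \cite{diloc} iterates this identity. DILAND iterates it with coordinates $\overline p_{ln}(t)$ computed from the distance estimates at time $t$.

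\begin{theorem}[Theorem 3, \cite{diland}]
In this setting, assume perfect communication and distance estimates that converge a.s.\ to the true distances. Let $\alpha(t)=a/(t+1)^\delta$, with $a>0$ and $0<\delta\le1$, and hold the anchor states at their true values. Then
\[
x_l(t+1)=(1-\alpha(t))x_l(t)+\alpha(t)\sum_{n\in\Theta_l}\overline p_{ln}(t)x_n(t)
\]
converges a.s.\ to $x_l^*$ for all $l\in\Omega$.
\end{theorem}

Later work allows sensors outside the hull of their neighbors \cite{echo} and mobile nodes; see the survey \cite{survey}. Ratio-of-distance measurements \cite{fang} allow a scale factor that is common to all readings taken at one node. They do not cover \eqref{model}, where both endpoints distort a reading.

\subsection{Localization with Unknown Biases}
Device offsets have been fitted by parameter estimation \cite{wc}, by semidefinite relaxation \cite{vag}, and by factor graphs; see the recent tutorial \cite{tutorial}. Exact recovery of node biases is understood for linear relative measurements \cite{shi}. Pseudorange rigidity \cite{cros} gives generic local solvability conditions for clock offsets, which enter as differences $\mu_a-\mu_b$. We know of no earlier globally convergent algorithm for \eqref{model} on arbitrary convexly triangulated networks, and of no earlier threshold in $\gamma$.

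Several ideas below come from other subjects. For $\gamma=0$, the offsets in \eqref{model} are the vertex scalings of discrete conformal geometry \cite{luo}, for which global uniqueness is known on triangulated surfaces \cite{bps}. Our simplices, in contrast, overlap arbitrarily and have any dimension. Adjusting one number per vertex until its neighborhood is flat is the principle of Thurston's circle packing algorithm \cite{cs}. We also use the negative type property of powers of the Euclidean distance \cite{schoenberg}, and a shrinking box argument of the kind used for asynchronous iterations \cite{tsitsiklis}.

\section{Distributed Localization with Uncalibrated Sensors}\label{main}
\subsection{Models for the measurements}
\subsubsection{RSS in decibels}
With a known path-loss exponent $n_p$, the received power is a known constant, minus $10n_p\log_{10}d_{ab}$, plus the transmit and receive gains. Averaging the two directions and rescaling gives \eqref{model} with $\gamma=0$. The transmit and receive gains of a node need not be equal.

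\subsubsection{TOA}
A two-way range is $d_{ab}$ plus the delays of the two radios, expressed as lengths. This is \eqref{model} with $\gamma=1$.

\subsubsection{Other powers}
Suppose power is read on a linear scale and each receiver has an unknown noise floor. Averaging the two directions and rescaling gives \eqref{model} with $\gamma=-n_p<0$.

A sensor with biased readings cannot reliably test whether a simplex contains it. We therefore allow it to keep several candidate triangulation sets. Our assumptions are as follows.

\textbf{(A) Convex triangulation.} Each sensor $l$ has a list $\mathcal T_l$ of sets of $m+1$ other nodes. For each $\Theta\in\mathcal T_l$, the nodes in $\{l\}\cup\Theta$ have distinct positions, and $l$ has readings for all pairs of them. For at least one $\Theta\in\mathcal T_l$, which $l$ need not know, $x_l^*$ lies in the convex hull of $\Theta$. Sensor $l$ has an incoming link from each node in the union $\mathcal N_l$ of its candidates.

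With one candidate per sensor, these are exactly the links and the measured pairs of DILAND.

\textbf{(B.1) Communication noise.} The link from $n$ to $l$ adds noise $v_{ln}(t)\in\R^{m+1}$ to the message at time $t$. For each link these vectors are independent over time, with mean zero and uniformly bounded second moments.

\textbf{(B.2) Link failures.} The link is active when $e_{ln}(t)=1$ and fails when $e_{ln}(t)=0$. For each link these variables are i.i.d., have positive mean, and are independent of the communication noise.

\textbf{(B.3) Consistency up to offsets.} The averaged readings $\overline z_t$ converge a.s.\ to the vector $z^*$ in \eqref{model}, where $\mu_k=0$ for $k\in\kappa$ and $\mu_l\in\R$ is arbitrary for $l\in\Omega$.

\subsection{Algorithm}
Let $0\le\gamma\le2$. Readings are converted to squared distances by
\[
\psi(z)=e^{2z}\quad(\gamma=0),\qquad \psi(z)=\big(\max\{\gamma z,0\}\big)^{2/\gamma}\quad(\gamma>0),
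\]
so that $\psi(g(d))=d^2$. Let $\Delta_l$ be the compact set of probability vectors on $\mathcal N_l$ whose support lies in a single candidate. Given trial offsets $\nu_l$ for sensor $l$ and $\nu=(\nu_n)_{n\in\mathcal N_l}$ for its neighbors, define
\begin{align}
H_l(z,\nu_l,\nu,p)&=\sum_np_n\psi(z_{ln}-\nu_l-\nu_n)-\sum_{n<k}p_np_k\psi(z_{nk}-\nu_n-\nu_k),\label{H}\\
h_l(z,\nu_l,\nu)&=\min_{p\in\Delta_l}H_l(z,\nu_l,\nu,p).\nonumber
\end{align}
The sums run over the support of $p$. At the limit readings and the true offsets, expanding the square gives
\begin{equation}\label{truth}
H_l(z^*,\mu_l,\mu,p)=\Big|x_l^*-\sum_np_nx_n^*\Big|^2,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Thus $h_l$ plays the role of the squared distance from $l$ to the nearest candidate simplex. The sensor shrinks its own distances until this quantity vanishes:
\begin{equation}\label{F}
F_l(z,\nu)=\min\{\nu_l\in\R:\ h_l(z,\nu_l,\nu)\le0\}.
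\end{equation}

This minimum exists for all inputs. Indeed, $h_l$ is continuous and nonincreasing in $\nu_l$, and it tends to $+\infty$ as $\nu_l\to-\infty$. For large $\nu_l$ it is nonpositive: if $\gamma>0$, the first sum in \eqref{H} vanishes, and if $\gamma=0$, that sum tends to zero while the second is positive for $p$ uniform on a candidate. It also follows that $h_l=0$ at $\nu_l=F_l$.

We call the resulting algorithm DILUS (distributed localization with uncalibrated sensors). For each $n\in\mathcal N_l$, sensor $l$ stores a register $r_{ln}(t)=(\nu_{ln}(t),x_{ln}(t))\in\R^{m+1}$, initialized arbitrarily. Write $\nu_{l\cdot}(t)=(\nu_{ln}(t))_n$. At time $t$ the sensor computes
\begin{equation}\label{local}
\nu_l(t)=F_l(\overline z_t,\nu_{l\cdot}(t)),\qquad x_l(t)=\sum_np_{ln}(t)x_{ln}(t),
\end{equation}
where $p_l(t)$ is any minimizer of $H_l(\overline z_t,\nu_l(t),\nu_{l\cdot}(t),\cdot)$ on $\Delta_l$. An anchor $k$ sets $(\nu_k(t),x_k(t))=(0,x_k^*)$. All nodes transmit these values, and the registers are updated by
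\begin{equation}\label{update}
r_{ln}(t+1)=r_{ln}(t)+\alpha(t)e_{ln}(t)\big[(\nu_n(t),x_n(t))+v_{ln}(t)-r_{ln}(t)\big].
\end{equation}

\begin{theorem}\label{upper}
Let $m\ge1$ and $0\le\gamma\le2$, and assume (A) and (B.1)--(B.3). Let the deterministic weights $\alpha(t)\in[0,1]$ satisfy $\sum_t\alpha(t)=\infty$ and, unless the communication noise is zero, $\sum_t\alpha(t)^2<\infty$. Then, from every initial state,
\[
\mathbb P\Big[\lim_{t\to\infty}(\nu_l(t),x_l(t))=(\mu_l,x_l^*)\ \text{ for all }l\in\Omega\Big]=1.
\]
\end{theorem}

The proof is in Appendix~\ref{appA}. Running DILUS on exact data shows, in particular, that two deployments satisfying (A) with the same anchors, lists, and limit readings have the same locations and offsets.

\subsection{Lower bound}
The range of $\gamma$ in Theorem~\ref{upper} cannot be enlarged by any algorithm.

\begin{theorem}\label{lower}
Let $m\ge2$, $\gamma\notin[0,2]$, and $\varepsilon>0$. There are two deployments in $\R^m$ that satisfy (A), with the same $m+1$ anchors and the same single triangulation set for each sensor, such that:
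\begin{enumerate}
\item in both, each sensor is in the interior of its triangulation simplex and of the anchor simplex;
\item all offsets have absolute value less than $\varepsilon$ in the first deployment and are zero in the second;
\item the limit readings \eqref{model} agree on all pairs in $\{l\}\cup\Theta_l$, for every $l\in\Omega$;
\item some sensor has different positions in the two deployments.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appB}. To see its statistical meaning, suppose the raw readings are $z^*$ plus noise, and that the joint law of the noises and link failures does not depend on the deployment. Any location estimate then has the same law in both deployments. If the two positions in item 4 are $2D$ apart, the estimate errs by at least $D$ with probability at least $1/2$ in one of them, however many readings it uses.

\subsection{Discussion}
The threshold comes from one local inequality. Put $\beta=2-\gamma$. To first order, an error in the offset of neighbor $n$ is passed on to sensor $l$ with coefficient
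\begin{equation}\label{coef}
c_n=\frac{p_n\big(\sum_{k\ne n}p_kd_{nk}^\beta-d_{ln}^\beta\big)}{\sum_kp_kd_{lk}^\beta},
\end{equation}
where $p$ is the barycentric vector of $l$. For $0<\gamma\le2$ we prove that $\sum_n|c_n|<1$, whatever the shape of the simplex. For $\gamma=0$ we get $c_n=p_n$, so RSS calibration errors are propagated by the DILOC matrix itself. Outside $[0,2]$, a calibration error can travel around a cycle and return undiminished.

The work in \eqref{local} is a monotone scalar search over small quadratic programs, whose size depends only on $m$ and $|\mathcal T_l|$. The link probabilities need not be known, and noiseless links allow $\alpha(t)\equiv1$. We do not prove a convergence rate. Theorem~\ref{lower} is a worst-case statement: its deployments have special geometry, and it makes no claim about generic ones.

\section{Examples}\label{examples}
The deployments of Theorem~\ref{lower} contain a directed ring of sensors. Each ring sensor is triangulated by its predecessor and by $m$ helper sensors, and the helpers are triangulated by the anchors. Only the ring moves between the two deployments.

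For $\gamma<0$, the ring is a regular polygon with many sides. A small common offset on the ring has exactly the same effect on the readings as a small rotation of the ring together with a much smaller dilation. For $\gamma>2$, the ring alternates between two triangles. A thin one amplifies the offset, and an isosceles one returns it to its former size with the opposite sign.

A simpler example shows that one offset per sensor is also a limit. Take a single sensor in the interior of the anchor simplex, and any $\gamma$. A kernel vector $(\xi,s)$ of the Jacobian of $(x,\mu)\mapsto(g(|x-x_k^*|)+\mu)_{k\in\kappa}$ satisfies
\[
\ip{\xi}{x-x_k^*}+s|x-x_k^*|^\beta=0,\qquad k\in\kappa.
\]
Averaging with the barycentric weights gives $s=0$, and then $\xi=0$. The map is therefore a local diffeomorphism of $\R^{m+1}$. Consequently, every sufficiently small bias that is not the same on all $m+1$ links is exactly reproduced by a different position and offset. In this network no further unknown linear bias parameter can be tolerated.

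\section{Conclusions}\label{conc}
With calibrated anchors and a known measurement law, the convex triangulation used by DILAND contains enough information to calibrate one arbitrary offset at every sensor, for both RSS and TOA, and a distributed iteration extracts it. For $m\ge2$, the power laws for which this holds in every such network are exactly those with $0\le\gamma\le2$.

\appendices
\section{Convergence of DILUS}\label{appA}
In this appendix $\beta=2-\gamma\in[0,2]$. We first bound the coefficients \eqref{coef}. We then show that $F_l$ never increases errors and that it strictly reduces small ones in a weighted norm. These two facts imply global convergence.

\begin{lem}\label{key}
Let $y_n$ be finitely many distinct nonzero points of a Euclidean space. Let $p_n>0$ satisfy $\sum_np_n=1$ and $\sum_np_ny_n=0$. Put
\[
b=\sum_kp_k|y_k|^\beta,\qquad S_n=\sum_{k\ne n}p_k|y_n-y_k|^\beta-|y_n|^\beta,\qquad c_n=p_nS_n/b.
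\]
If $\beta=2$, then $c_n=p_n$. If $0\le\beta<2$, then $\sum_n|c_n|<1$.
\end{lem}
\begin{IEEEproof}
There are at least two points. For $\beta=2$, expanding the squares gives $S_n=b$.

For $0\le\beta\le1$, set $\rho(y,y')=|y-y'|^\beta$ for $y\ne y'$ and $\rho(y,y)=0$. This is a metric, and
\[
S_n=\sum_kp_k\big[\rho(y_n,y_k)-\rho(y_n,0)\big].
\]
The $k$th bracket has absolute value at most $|y_k|^\beta$, so $|S_n|\le b$. Now choose $n$ with $|y_n|$ minimal. The bracket with $k=n$ is negative, so $S_n<b$. Each bracket with $k\ne n$ exceeds $-|y_k|^\beta$, so $S_n>-b$. Hence $\sum_np_n|S_n|<b$.

For $1<\beta<2$, Jensen's inequality gives $S_n\ge0$. In $\R^q$ we have
\[
|y|^\beta=C\int(1-\cos\ip{\xi}{y})|\xi|^{-q-\beta}d\xi
\]
for some $C>0$, since the integral is finite, rotation invariant, and homogeneous of degree $\beta$. With $\phi(\xi)=\sum_np_ne^{i\ip{\xi}{y_n}}$, which is not identically $1$, we obtain
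\[
b-\sum_np_nS_n=2b-\sum_{n,k}p_np_k|y_n-y_k|^\beta=C\int|1-\phi(\xi)|^2|\xi|^{-q-\beta}d\xi>0.
\]
\end{IEEEproof}

We apply the lemma as follows. Suppose that, on the support of $p$, the values of $\psi$ in \eqref{H} are $|y_n|^2$ and $|y_n-y_k|^2$, for points as in Lemma~\ref{key}. These values are positive, and $\psi'(g(d))=2d^\beta$ for $d>0$. Therefore, for any direction $(s_l,s)$,
\begin{equation}\label{deriv}
\frac{d}{d\tau}H_l(z,\nu_l+\tau s_l,\nu+\tau s,p)\Big|_{\tau=0}=-2b\Big(s_l-\sum_nc_ns_n\Big).
\end{equation}
The next lemma holds for all readings, including those that come from no Euclidean configuration.

\begin{lem}\label{nonexp}
For all $z,\nu,s$, we have $|F_l(z,\nu+s)-F_l(z,\nu)|\le\|s\|_\infty$.
\end{lem}
\begin{IEEEproof}
Fix $s_l>\|s\|_\infty$ and let $\varphi(\tau)=h_l(z,F_l(z,\nu)+\tau s_l,\nu+\tau s)$. Then $\varphi(0)=0$. We show that $\varphi(1)\le0$. This gives $F_l(z,\nu+s)\le F_l(z,\nu)+s_l$, and the lemma follows by letting $s_l\downarrow\|s\|_\infty$ and by symmetry.

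Suppose $\varphi(1)>0$, and let $\tau_0$ be the last zero of $\varphi$ in $[0,1]$. Denote the values of $\psi$ in \eqref{H} at $\tau_0$ by $\psi_{ln}$ and $\psi_{nk}$, and set $\psi_{nn}=0$. Taking $p$ to be a unit vector shows that the value of $\psi$ on each pair $(l,n)$ is positive at $\tau=1$. Its argument decreases with $\tau$, because $s_l+s_n>0$. Hence $\psi_{ln}>0$.

Choose a minimizer $p$ at $\tau_0$ with smallest support $J$. On probability vectors supported in $J$, the function $H_l$ is the quadratic form of the matrix
\[
\Gamma_{nk}=\tfrac12(\psi_{ln}+\psi_{lk}-\psi_{nk}),\qquad n,k\in J.
\]
Since $\varphi(\tau_0)=0$, this form is nonnegative on the nonnegative orthant of $\R^J$ and vanishes at the interior point $p$. Thus $\Gamma p=0$, and $\Gamma$ is positive semidefinite. Write $\Gamma_{nk}=\ip{y_n}{y_k}$. Then
\[
|y_n|^2=\psi_{ln}>0,\qquad |y_n-y_k|^2=\psi_{nk},\qquad \sum_np_ny_n=0.
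\]
The $y_n$ are distinct, since merging the weights of two equal points would give a minimizer with smaller support. By Lemma~\ref{key} and \eqref{deriv}, $H_l$ with this $p$ has negative derivative at $\tau_0$. So $\varphi<0$ just to the right of $\tau_0$, which contradicts the choice of $\tau_0$.
\end{IEEEproof}

Let $Z_l=\{p\in\Delta_l:\sum_np_nx_n^*=x_l^*\}$. This set is compact and, by (A), nonempty. For $p\in Z_l$, let $c_n(p)$ be given by \eqref{coef}, with $c_n(p)=0$ when $p_n=0$. It is continuous in $p$, and Lemma~\ref{key} applies with $y_n=x_n^*-x_l^*$.

We need two systems of weights on the nodes. Set $\widetilde w_a=1+L(\max_n|x_n^*|^2-|x_a^*|^2)$. For $p\in Z_l$ we have $\sum_np_n|x_n^*|^2=|x_l^*|^2+\sum_np_nd_{ln}^2$. Hence, for large $L$,
\begin{equation}\label{wt}
\sum_np_n\widetilde w_n\le\widetilde w_l-2,\qquad l\in\Omega,\ p\in Z_l.
\end{equation}
There are also weights $w_a\ge1$ with
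\begin{equation}\label{w}
\sum_n|c_n(p)|w_n\le w_l-2,\qquad l\in\Omega,\ p\in Z_l.
\end{equation}
For $\gamma=0$, take $w=\widetilde w$. For $\gamma>0$, take a large constant, since $\sum_n|c_n(p)|$ is bounded away from $1$ by Lemma~\ref{key} and compactness.

\begin{lem}\label{strict}
For every sufficiently small $\eta>0$, there is a neighborhood of $z^*$ such that, for all $z$ in it and all $l\in\Omega$,
\[
|\nu_n-\mu_n|\le\eta w_n\ \text{ for all }n\in\mathcal N_l\quad\Longrightarrow\quad|F_l(z,\nu)-\mu_l|\le\eta(w_l-1).
\]
\end{lem}
\begin{IEEEproof}
Let $s$ range over the compact box $|s_n|\le w_n$, and put
\[
H^\pm(\eta,s,p)=H_l\big(z^*,\mu_l\pm\eta(w_l-1),\mu+\eta s,p\big).
\]
All measured distances are positive, so $\partial_\eta H^\pm$ is jointly continuous near $\eta=0$. By \eqref{truth}, $H^\pm(0,s,p)\ge0$, with equality exactly for $p\in Z_l$. For such $p$, \eqref{deriv} and \eqref{w} give $\partial_\eta H^+<0<\partial_\eta H^-$ at $\eta=0$. By compactness, these signs persist for all $s$, all small $\eta$, and all $p$ in an open neighborhood of $Z_l$. Outside that neighborhood, $H^-(0,s,p)$ has a positive lower bound.

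For small $\eta>0$ and all $s$, it follows that $\min_pH^+<0<\min_pH^-$. For fixed $\eta$, these inequalities persist, uniformly in $s$, when $z^*$ is replaced by a nearby $z$. The claim now follows from \eqref{F} and the monotonicity of $h_l$.
\end{IEEEproof}

\begin{lem}\label{box}
Let $T_t:\R^I\to\R^I$, with $I$ finite, be $1$-Lipschitz maps for $\|\cdot\|_\infty$. Let $w_i\ge1$, and put $Q_\eta=\{\xi:|\xi_i-\xi_i^*|\le\eta w_i\text{ for all }i\}$. Suppose that, for every sufficiently small $\eta>0$ and all $t\ge t_0(\eta)$,
\begin{equation}\label{margin}
|T_t(\xi)_i-\xi_i^*|\le\eta(w_i-1),\qquad \xi\in Q_\eta,\ i\in I.
\end{equation}
Suppose also that $a_i(t)\in[0,1]$, $\sum_ta_i(t)=\infty$, and $\sum_t\epsilon_i(t)$ converges, for each $i$. Then every solution of
\[
\xi_i(t+1)=(1-a_i(t))\xi_i(t)+a_i(t)T_t(\xi(t))_i+\epsilon_i(t)
\]
converges to $\xi^*$.
\end{lem}
\begin{IEEEproof}
We may take $\xi^*=0$. Let $R(t)=\sum_{t'\ge t}\epsilon(t')$, which tends to zero. The sequence $\xi'(t)=\xi(t)+R(t)$ obeys the same recursion without $\epsilon$, with the $1$-Lipschitz maps $T'_t(\xi)=T_t(\xi-R(t))+R(t)$. These differ from $T_t$ by at most $2\|R(t)\|_\infty$. For fixed small $\eta$ and large $t$, they therefore satisfy \eqref{margin} with $w_i-\frac12$ in place of $w_i-1$.

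Let $\rho(t)$ be the $\|\cdot\|_\infty$ distance from $\xi'(t)$ to $Q_\eta$. Comparing with a nearest point of $Q_\eta$ gives, for large $t$,
\[
|\xi_i'(t)|\le\rho(t)+\eta w_i,\qquad |T_t'(\xi'(t))_i|\le\rho(t)+\eta w_i-\eta/2.
\]
So $\rho(t)$ is eventually nonincreasing and has a limit $\rho_\infty$. Since $\sum_ta_i(t)=\infty$, the recursion yields $\limsup_t|\xi_i'(t)|\le\rho_\infty+\eta w_i-\eta/2$. Thus $\rho_\infty\le\max\{\rho_\infty-\eta/2,0\}$, which forces $\rho_\infty=0$. Finally, $\eta$ can be arbitrarily small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{upper}]
Almost surely, $\overline z_t\to z^*$ and, for every link, $\sum_t\alpha(t)e_{ln}(t)=\infty$ and $\sum_t\alpha(t)e_{ln}(t)v_{ln}(t)$ converges. The first series has independent terms in $[0,1]$ whose means have infinite sum. The second has independent zero-mean terms with summable variances. Fix a sample path with these properties.

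We apply Lemma~\ref{box} to the offset registers. Take $i=(l,n)$, $a_i=\alpha e_{ln}$, $\xi_i^*=\mu_n$, and $w_i=w_n$. Let $T_t(\xi)_{ln}$ be $F_n(\overline z_t,\xi_{n\cdot})$ if $n$ is a sensor and $0$ if $n$ is an anchor. Lemmas~\ref{nonexp} and~\ref{strict} verify the hypotheses, so $\nu_{ln}(t)\to\mu_n$. Lemma~\ref{strict} then gives $\nu_l(t)\to\mu_l$.

At each time $H_l$ vanishes at $p_l(t)$. By continuity and \eqref{truth}, every limit point of $p_l(t)$ lies in $Z_l$.

Now fix a coordinate $j$ and apply Lemma~\ref{box} to the location registers, with $\xi_{ln}^*=x_n^{*j}$ and weights $\widetilde w_n$. Here $T_t(\xi)_{ln}$ is $\sum_kp_{nk}(t)\xi_{nk}$ for a sensor $n$, and $x_n^{*j}$ for an anchor. These maps are $1$-Lipschitz. For $\xi\in Q_\eta$ and $n\in\Omega$, \eqref{wt} gives
\[
|T_t(\xi)_{ln}-x_n^{*j}|\le\eta\sum_kp_{nk}(t)\widetilde w_k+\Big|\sum_kp_{nk}(t)x_k^*-x_n^*\Big|\le\eta(\widetilde w_n-2)+o(1)
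\]
as $t\to\infty$. So \eqref{margin} holds, and $x_{ln}(t)\to x_n^*$. Since the limit points of $p_l(t)$ lie in $Z_l$, \eqref{local} gives $x_l(t)\to x_l^*$.
\end{IEEEproof}

\section{Indistinguishable Deployments}\label{appB}
Now $\beta=2-\gamma\notin[0,2]$. We first reduce Theorem~\ref{lower} to a planar construction and then carry it out on each side of the interval. We identify the plane with $\mathbb C$ and keep $\ip{\cdot}{\cdot}$ for the real inner product. Put
\[
f_{a,W}(X)=|X-a|^\beta-\ip{W}{X-a}.
\]

A \emph{step} is a quadruple $(a,a',A,B)$ in which $aAB$ is a nondegenerate triangle with $a'$ in its interior. There are unique vectors $W,W'$ such that $f_{a,W}$ and $f_{a',W'}$ both vanish at $A$ and $B$, and they are nonzero. The vector $a'-a$ is a positive combination of $A-a$ and $B-a$, and also of $A-a'$ and $B-a'$. Therefore
\begin{equation}\label{forward}
\ip{W}{a'-a}>0,\qquad\ip{W'}{a'-a}>0.
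\end{equation}
The \emph{gain} and the \emph{ratio} of the step are
\begin{equation}\label{gain}
c=\frac{\ip{W}{a'-a}-|a'-a|^\beta}{\ip{W'}{a'-a}+|a'-a|^\beta},\qquad\omega=\frac{W'}{W}\in\mathbb C.
\end{equation}
The gain is the coefficient \eqref{coef} of the neighbor $a$ for a sensor at $a'$. A step is \emph{transversal} if the gradients of $f_{a,W}$ and $f_{a',W'}$ are linearly independent at $A$ and at $B$. A similarity $X\mapsto\lambda X+\lambda'$ multiplies $W$ and $W'$ by $\lambda|\lambda|^{\beta-2}$, and it preserves $c$, $\omega$, and transversality.

A \emph{ring} is a cyclic sequence of transversal steps $(a_{j-1},a_j,A_j,B_j)$, $j\in\mathbb Z_K$, $K\ge3$, with two properties. The vector $W'$ of step $j$ equals the vector $W$ of step $j+1$; we call it $W_j$. The gains satisfy $\prod_jc_j=1$.

\begin{lem}\label{ring}
If a ring exists, the conclusion of Theorem~\ref{lower} holds for every $m\ge2$ and $\varepsilon>0$.
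\end{lem}
\begin{IEEEproof}
Choose nonzero numbers $\sigma_j$ with $\sigma_j=c_j\sigma_{j-1}$ for all $j\in\mathbb Z_K$, and set $u_j=-\sigma_jW_j$. For $y\ne0$, the function
\[
E_\delta(y,u)=\int_0^1\frac{\ip{u}{y+\tau\delta u}}{|y+\tau\delta u|^\beta}\,d\tau
\]
is smooth near $\delta=0$ and satisfies $\delta E_\delta(y,u)=g(|y+\delta u|)-g(|y|)$. Consider the equations
\begin{gather}
E_\delta(a_j-a_{j-1},u_j-u_{j-1})=\sigma_j+\sigma_{j-1},\label{edge}\\
E_\delta(a_{j-1}-X,u_{j-1})=\sigma_{j-1},\qquad E_\delta(a_j-X,u_j)=\sigma_j.\label{helper}
\end{gather}
At $\delta=0$, \eqref{edge} is a restatement of \eqref{gain}. Also,
\begin{equation}\label{Ef}
E_0(a_j-X,u_j)-\sigma_j=-\sigma_j|X-a_j|^{-\beta}f_{a_j,W_j}(X),
\end{equation}
so \eqref{helper} holds at $\delta=0$ for $X=A_j$ and $X=B_j$. We continue these solutions to $\delta\ne0$, keeping all $a_j$ and $\sigma_j$ fixed.

\emph{Ring edges.} By \eqref{forward}, both $a_j-a_{j-1}$ and $a_{j+1}-a_j$ have positive inner product with $W_j$. The closed polygon $(a_j)$ thus never reverses direction, so it does not lie on a line. It follows that the linear map $(u_j)_j\mapsto(\ip{u_j-u_{j-1}}{a_j-a_{j-1}})_j$ is onto. Indeed, a dependency with coefficients $t_j$ would make the vector $t_j(a_j-a_{j-1})$ independent of $j$, and hence zero. The implicit function theorem gives smooth planar solutions $u_j(\delta)$ of \eqref{edge} with $u_j(0)=u_j$.

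\emph{Helpers.} Substitute $u_j(\delta)$ in \eqref{helper}, and write $X=(X',X'')\in\R^2\times\R^{m-2}$. The equations depend on $X''$ only through $\eta=|X''|$. By \eqref{Ef} and transversality, their Jacobian in $X'$ is invertible at $A_j$ and at $B_j$ when $\delta=\eta=0$. They therefore have continuous solutions $X'=A_j(\delta,\eta)$ and $X'=B_j(\delta,\eta)$ for small $\delta$ and $\eta$.

For $m=2$, the helpers of sensor $j$ are $A_j(\delta,0)$ and $B_j(\delta,0)$. For $m>2$, let $\xi_1,\dots,\xi_{m-1}$ be unit vectors forming a regular simplex centered at the origin of $\R^{m-2}$. With $\eta>0$ small, the $m$ helpers are
\[
(B_j(\delta,0),0)\quad\text{and}\quad(A_j(\delta,\eta),\eta\xi_k),\quad1\le k\le m-1.
\]
The last $m-1$ points have average $(A_j(\delta,\eta),0)$. Hence, for small $\delta$ and $\eta$, the helpers and $a_{j-1}$ span a nondegenerate simplex with $a_j$ in its interior. The same is true after each $a_j$ is moved to $a_j+\delta u_j(\delta)$.

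\emph{The deployments.} Enclose all these points in the interior of a large anchor simplex. Each helper is a sensor with offset zero and triangulation set $\kappa$. Ring sensor $j$ is triangulated by ring sensor $j-1$ and its own helpers. In the first deployment it has position $a_j$ and offset $\delta\sigma_j$. In the second it has position $a_j+\delta u_j(\delta)$ and offset zero.

Multiplying \eqref{edge} and \eqref{helper} by $\delta$ shows that the readings agree on every measured pair that contains a ring sensor. All other pairs are unchanged. For small $\delta\ne0$, the offsets are smaller than $\varepsilon$ in absolute value, and the positions differ because $u_j\ne0$.
\end{IEEEproof}

\begin{lem}\label{large}
A ring exists for every $\beta>2$.
\end{lem}
\begin{IEEEproof}
For real $\epsilon$, let $G_\epsilon(X)=\ip{i-\epsilon}{X-1}/|X-1|^\beta$. In polar coordinates $X=Re^{i\phi}$,
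\[
G_0=\frac{R\sin\phi}{(1+R^2-2R\cos\phi)^{\beta/2}}.
\]
We seek two points at which one level curve of $G_0$ is tangent to circles about the origin. For $0<\phi<\pi$,
\[
\partial_\phi\ln G_0=\frac{q(\cos\phi)}{|X-1|^2\sin\phi},\qquad q(\chi)=(\beta-2)R\chi^2+(1+R^2)\chi-\beta R.
\]
We have $q'>0$ on $[0,1]$, $q(0)<0$, and $q(1)=(1-R)^2$. For $R\ne1$, there is thus a unique root $\chi(R)\in(0,1)$, and it is simple. At the point $X(R)=Re^{i\arccos\chi(R)}$, we have $\partial_\phi G_0=0$ and $\partial_\phi^2G_0\ne0$.

The equation $q=0$ gives $\chi\le\beta R/(1+R^2)$, and then $R\chi\to\beta$ as $R\to\infty$. Moreover,
\[
R\,\partial_R\ln G_0=1-\beta\frac{R^2-R\chi}{1+R^2-2R\chi}\quad\text{at }X(R).
\]
This tends to $1$ as $R\to0$ and to $1-\beta$ as $R\to\infty$. In both limits the positive continuous function $G_0(X(R))$ tends to zero. We can therefore fix a small level $L>0$ and points $A^0=X(R_A)$, $B^0=X(R_B)$, with $R_A$ small and $R_B$ large, at both of which
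\begin{equation}\label{nondeg}
G_0=L,\qquad\partial_\phi G_0=0,\qquad\partial_RG_0\cdot\partial_\phi^2G_0\ne0.
\end{equation}
Both points have positive imaginary part, and $\operatorname{Re}A^0<1<\operatorname{Re}B^0$. So $A^0-1$ and $B^0-1$ are independent, and $i$ is a positive combination of them.

Let $\theta=2\pi/K$ and $\epsilon=2L|1-e^{-i\theta}|^{\beta-2}$. Since $\beta>2$, both tend to zero as $K\to\infty$. The system
\[
G_\epsilon(X)=L,\qquad\frac{G_\epsilon(e^{i\theta}X)-G_\epsilon(X)}{\theta}=0
\]
extends smoothly, in the independent parameters $(\epsilon,\theta)$, to $(0,0)$. There it reads $G_0=L$, $\partial_\phi G_0=0$, and \eqref{nondeg} makes its Jacobian invertible. For large $K$ it thus has solutions $A$ near $A^0$ and $B$ near $B^0$, with invertible Jacobian. The direction of $1-e^{-i\theta}$ tends to $i$, so this vector is a positive combination of $A-1$ and $B-1$. Hence $(a,a',A,B)=(e^{-i\theta},1,A,B)$ is a step.

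The two equations say that $W'=(i-\epsilon)/L$ and $W=e^{-i\theta}W'$, and the invertible Jacobian gives transversality. Finally,
\[
\ip{W-W'}{a'-a}=(\epsilon/L)|a'-a|^2=2|a'-a|^\beta,
\]
so $c=1$. The $K$ rotations of this step by multiples of $\theta$ form a ring.
\end{IEEEproof}

\begin{lem}\label{negative}
A ring exists for every $\beta<0$.
\end{lem}
\begin{IEEEproof}
\emph{Isosceles steps.} For $y>0$ and $0<s<1$, take
\[
a=(0,-y),\quad a'=(0,-sy),\quad A=(-1,0),\quad B=(1,0).
\]
Put $r=\sqrt{1+y^2}$, $\widetilde r=\sqrt{1+s^2y^2}$, and $k=((1-s)y)^\beta$. Then $W=(0,r^\beta/y)$ and $W'=(0,\widetilde r^{\,\beta}/(sy))$. So $\omega$ is real and positive, and
\begin{equation}\label{iso}
\Big(\frac1\omega,\,-c\omega\Big)=\left(s\Big(\frac{r}{\widetilde r}\Big)^\beta,\ \Big(\frac{\widetilde r}{r}\Big)^\beta\frac{k-(1-s)r^\beta}{(1-s)\widetilde r^{\,\beta}+sk}\right).
\end{equation}
The two gradients at $B$ are nonzero multiples of $(\beta,(\beta-1)y-1/y)$ and $(\beta,(\beta-1)sy-1/(sy))$. By this and the mirror symmetry, the step is transversal unless $(1-\beta)sy^2=1$.

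The right side of \eqref{iso} is smooth near $s=0$, where it equals $(0,(y/r)^\beta-1)$. The second entry decreases from $\infty$ to $0$ with nonzero derivative in $y$, so it equals $3$ at some $y_0$. At $(s,y)=(0,y_0)$, the first entry has $s$-derivative $r^\beta>0$ and $y$-derivative zero. By the inverse function theorem, there is an open neighborhood $V$ of $(0,3)$ with the following property: every point of $V$ with positive first entry equals $(1/\omega,-c\omega)$ for some transversal isosceles step.

\emph{Thin steps.} For small $\tau>0$, take
\[
a=(0,0),\quad a'=(1/3,\tau/3),\quad A=(0,\tau),\quad B=(1,0).
\]
Put $k_A=|A-a'|^\beta$, $k_B=|B-a'|^\beta$, and $k_0=|a'|^\beta$. Then
\[
W=(1,\tau^{\beta-1}),\qquad W'=\Big(k_A+2k_B,\frac{2k_A+k_B}{\tau}\Big),\qquad c=\frac{(1+\tau^\beta)/3-k_0}{k_A+k_B+k_0}.
\]
As $\tau\to0$, we have $k_0,k_A\to3^{-\beta}$ and $k_B\to(2/3)^\beta$. Hence $|\omega|\sim(2k_A+k_B)\tau^{-\beta}\to0$ and $c|\omega|\to1/3$. For small $\tau$, therefore,
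\begin{equation}\label{open}
\Big(|\omega|,\frac1{c|\omega|}\Big)\in V.
\end{equation}
Also $\omega$ is not real for small $\tau$. Indeed, the first coordinate divided by the second is $\tau^{1-\beta}=o(\tau)$ for $W$, and is of exact order $\tau$ for $W'$.

\emph{Closing the ring.} The points $A$ and $B$ play symmetric roles, so we may label every step so that $aAB$ is positively oriented. The steps then form a connected open subset of $\R^8$. On it, $c$, $\omega/|\omega|$, and the two transversality determinants are real analytic. Some isosceles steps are transversal, so the transversal steps are open and dense. The function $\omega/|\omega|$ equals $1$ on isosceles steps but not on the thin steps above, so it is nonconstant on every ball.

Condition \eqref{open} defines a nonempty open set, which thus contains a ball of transversal steps. The image of this ball under $\omega/|\omega|$ contains an arc. We can therefore choose a transversal step satisfying \eqref{open}, with gain $c_1$ and ratio $\omega_1$, for which $\zeta=\omega_1/|\omega_1|$ is a root of unity of even order $N$. By the property of $V$, there is a transversal isosceles step with $\omega_2=1/|\omega_1|$ and $c_2=-1/c_1$.

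The map $\lambda\mapsto\lambda|\lambda|^{\beta-2}$ is onto $\mathbb C\setminus\{0\}$. So a similar copy of the second step starts at the point $a'$ of the first, with its vector $W$ equal to the vector $W'$ of the first. Together, the two steps lead from a point $a_0$ with vector $W_0$ to a point $a_2$ with vector $\zeta W_0$. The map $X\mapsto a_2+\zeta(X-a_0)$ is a rotation of order $N$. Its $N$ powers carry the pair to a closed sequence of $2N$ transversal steps with matching vectors. The product of the gains is $(-1)^N=1$, so this is a ring.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{lower}]
If $\gamma<0$, then $\beta>2$, and Lemma~\ref{large} gives a ring. If $\gamma>2$, then $\beta<0$, and Lemma~\ref{negative} gives one. In both cases Lemma~\ref{ring} completes the proof.
\end{IEEEproof}

\end{document}
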